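\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dz}[1]{\|#1\|_{\Z}}

\begin{document}

\title{Limits of Decomposition for Distributionally-Robust Two-stage Mixed-integer Cone Programs with a General-integer First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Decomposition with a General-integer First Stage}
\institute{}
\maketitle

\begin{abstract}
The decomposition algorithm of Luo and Mehrotra allows general convex cones, but it needs a binary first stage. We determine how far it extends to a bounded general-integer first stage when the matrices are fixed and the $S$ scenarios differ only in their right-hand sides and bounds. For a rational polyhedral cone, a constant number of additional integer variables in the master problem makes scenario based convex cuts exact. For every other closed convex cone there are instances, with equally likely scenarios and one first-stage variable of large range, on which any $k$ additional integer variables and all such cuts recover only an $O((k+1)/S)$ fraction of the optimal value. For nonpolyhedral cones and recourse values in $[0,1]$, we also find the exact worst-case error in underestimating the robust recourse function by a mixed-integer convex formulation with $k$ additional integer variables. For every ambiguity set, copying whole scenarios into the master is optimal. Finally, for a cone that is semialgebraic over $\mathbb{Q}$ and not rational polyhedral, the problem is NP-hard for some fixed matrices. If such a cone is nonpolyhedral, the strong exponential time hypothesis rules out improving the exponent of first-stage enumeration.
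\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper studies the distributionally robust two-stage program
\begin{equation}\label{opt:DR}
\OPT=\min_{y\in\mY}\; c^{\top}y+G(y),\qquad
G(y)=\max_{p\in\mP}\sum_{\omega\in\Omega}p_\omega Q(y,\omega),
\tag{DR}
\end{equation}
with the general-integer first stage $\mY=\{0,1,\ldots,U\}^d$. The set $\Omega$ consists of $S$ scenarios, and $\mP$ is a nonempty compact convex set of distributions on $\Omega$. The recourse function is
\begin{equation}\label{opt:sub}
\begin{aligned}
Q(y,\omega)=\;&\min\; q^{\top}x\\
&\textrm{ s.t. } Wx\ge r^{\omega}-Ty,\quad \underline{x}^{\omega}\le x\le\overline{x}^{\omega},\\
&\qquad x\in\mK_2,\quad x\in\Z^{l_1}\times\R^{l_2}.
\end{aligned}
\end{equation}
Up to the order of coordinates, $\mK_2$ is a product of copies of $\R$ and of a given closed convex cone $\mK$. We call $(d,l_1,l_2,W,T,q,\mK_2)$, with rational $W,T,q$, a \emph{$\mK$-block}. The block is fixed. A scenario consists of the rational vectors $r^\omega,\underline{x}^{\omega},\overline{x}^{\omega}$, and an instance consists of $U$, a rational $c$, the scenarios and $\mP$. We always assume complete recourse, that is, \eqref{opt:sub} is feasible for all $y\in\mY$ and $\omega\in\Omega$.

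Luo and Mehrotra \cite{LM} solve the binary case, for general convex cones satisfying a strict feasibility condition. Their algorithm derives an affine cut from each scenario and aggregates the cuts with a worst-case distribution. It converges because a binary point is extreme, so that the cuts can be made tight there \cite[Lemma~2.1]{LM}. No second-stage integer variable enters the master problem.

There are two immediate ways to handle $U>1$. Writing $y$ in binary adds $d\lceil\log_2(U+1)\rceil$ integer variables, after which the convergence proof allows every point of $\mY$ to be visited. The extensive form adds $l_1S$ integer variables. We show that, in general, a substantial improvement on both is possible only for rational polyhedral cones.

\subsection{Literature Review}
Tight cuts for a binary first stage go back to Laporte and Louveaux \cite{LL}. The algorithm in \cite{LM} extends the disjunctive cuts of Sen and Sherali \cite{SS}. General first-stage variables have been treated by binary expansion \cite{ZAS} and by branching \cite{CS,QS}. Partial Benders decomposition \cite{CHMR} retains some scenarios in the master problem. The scaled cuts of \cite{LR} are different in kind, since they pass information between scenarios.

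For fixed blocks with linear constraints, two-stage integer programs are solvable in polynomial time \cite{HS,CKLPP}. Eisenbrand and Rothvoss \cite{ER} showed that the integer hull depends affinely on the right-hand side within each residue class of a fixed modulus. Ligthart \cite{Lig} recently proved a similar periodic convexity for separable convex objectives. Mixed-integer linear blocks with fractional data are also polynomial, although they are W[1]-hard in the block dimensions \cite{BKLO}. When the coefficients may vary across scenarios, mixing sets already give NP-hardness \cite{ER09}. Irrational scalars are known to make quantified integer arithmetic hard \cite{HNP}.

The standard lower bound on the number of integer variables in a mixed-integer convex formulation is the midpoint lemma of Lubin, Vielma and Zadik \cite{LVZ}. Cevallos, Weltge and Zenklusen \cite{CWZ} give bounds for linear formulations of limited size. Dey, Dubey and Molinaro \cite{DDM} obtain branch-and-bound lower bounds by finding points with many half-integral coordinates in the hull of a large binary set. Lemma~\ref{lem:free} below is in the same spirit.

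This paper makes the following contributions.
\begin{enumerate}
\item For every nonpolyhedral cone, we construct instances on which scenario based convex cuts recover only an $O((k+1)/S)$ fraction of $\OPT$ under equal probabilities, however the $k$ additional integer variables are chosen (Theorem~\ref{thm:gap}). This order is tight.
\item For nonpolyhedral cones and $0\le Q\le1$, we determine the worst-case error of arbitrary mixed-integer convex underestimators of $G$, for every $k$ and $\mP$ (Theorem~\ref{thm:error}).
\item For nonpolyhedral semialgebraic cones, the strong exponential time hypothesis excludes running time $U^{1-\epsilon}$ times a polynomial, already for $d=l_1=1$ (Theorem~\ref{thm:seth}).
\item We classify all closed convex cones (Theorem~\ref{thm:dichotomy}). The positive half of this classification rests on \cite{ER}.
\end{enumerate}
To our knowledge, no such lower bounds were known for fixed conic blocks. Their ranges $U$ are at least exponential in the number of variables shown to be necessary, which is unavoidable because of the binary expansion.

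Section~\ref{sec:lower} treats nonpolyhedral cones, and Section~\ref{sec:general} completes the classification. Section~\ref{sec:example} gives an example with one second-order cone per scenario, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} states the published results used in the proofs. We write $\dz{u}$ for the distance from $u$ to $\Z$, $u^+=\max\{u,0\}$, and $p(I)=\sum_{\omega\in I}p_\omega$. \emph{Semialgebraic} always means defined by polynomials with rational coefficients. The second-order and semidefinite cones are examples.

\section{Lower Bounds for Programs with a Nonpolyhedral Cone}
\label{sec:lower}

\subsection{Structure of the master problem}
\label{sec:master}
A \emph{labeling} is an arbitrary map $\phi:\mY\to\Z^k$. It may depend on the whole instance. Let $w(y)=(y,\phi(y))$ and $H=\conv\,w(\mY)$. The convex envelope of scenario $\omega$ on $H$ is
\begin{equation}\label{eqn:env}
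\widehat Q_\omega(w)=\min\Big\{\sum_{y\in\mY}\alpha_yQ(y,\omega)\;\Big|\;\sum_{y\in\mY}\alpha_yw(y)=w,\ \sum_{y\in\mY}\alpha_y=1,\ \alpha\ge0\Big\}.
\end{equation}
The bound associated with the labeling is
\begin{equation}\label{opt:master}
L(\phi)=\min\Big\{c^{\top}y+\max_{p\in\mP}\sum_{\omega\in\Omega}p_\omega\widehat Q_\omega(y,z)\;\Big|\;(y,z)\in H\cap\Z^{d+k}\Big\}\le\OPT.
\end{equation}
A \emph{scenario based cut} is a convex function of $(y,z)$ whose value at $w(y)$ is at most $Q(y,\omega)$ for all $y\in\mY$. Every such cut lies below $\widehat Q_\omega$ on $H$. Consider a master problem over the integer points of a convex set containing $w(\mY)$. With any number of scenario based cuts, aggregated or not, its value is at most $L(\phi)$.

This covers the algorithm of \cite{LM} applied to the binary expansion of $y$. It covers branching into $2^k$ convex regions with separate cuts in each, by giving the regions distinct binary labels. It also covers retaining a scenario $\omega$, by including its optimal integer recourse in $\phi(y)$. In that case $\widehat Q_\omega(y,z)\ge Q(y,\omega)$ at every integer point of $H$, because the convex combination of optimal recourse vectors in \eqref{eqn:env} is feasible for \eqref{opt:sub}.

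\subsection{Construction of the scenarios}
All our lower bounds use $d=1$ and $c=0$. The idea is that a right-hand side can select a distant, almost flat part of the boundary of $\mK$, and can thereby select a coefficient.

Let $\mK\subseteq\R^\nu$ and $f(u)=\min_{v\in\mK}\|u-v\|_\infty$. This function is convex, positively homogeneous and $1$-Lipschitz. A $\mK$-block can express $f(u)\le s$ through $v\in\mK$ and $-s\mathbf 1\le u-v\le s\mathbf 1$. Let $\Lambda_i\subseteq[-1,1]$ be the set of values of $\partial f/\partial u_i$ at the points where $f$ is differentiable.

\begin{proposition}\label{prop:slopes}
If $\mK$ is nonpolyhedral, then some $\Lambda_i$ is infinite. If $\mK$ is polyhedral but not rational, then some $\Lambda_i$ contains an irrational number. For semialgebraic $\mK$, the set contains an interval in the first case, and the number is algebraic in the second.
\end{proposition}
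\begin{proof}
At a point $u$ of differentiability, $f(u)=\nabla f(u)^{\top}u$ and $f(v)\ge\nabla f(u)^{\top}v$ for all $v$. Such points are dense. If all $\Lambda_i$ are finite, then by continuity $f$ is the maximum of the finitely many linear forms given by its gradients. Hence $\mK=\{u\mid f(u)\le0\}$ is polyhedral, and it is rational if all $\Lambda_i\subseteq\mathbb Q$. Conversely, if $\mK$ is polyhedral, then so is $f$, and all $\Lambda_i$ are finite. If $\mK$ is semialgebraic, then so is $\Lambda_i$ by quantifier elimination. It is then a finite union of intervals and algebraic points. \qed
\end{proof}

Fix such an index $i$. Write $\Lambda=\Lambda_i$, and let $\mathbf e$ be the $i$th unit vector.

\begin{proposition}\label{prop:mult}
Let $\alpha\in\Lambda$, and let $N,\epsilon>0$ be rational. There are rational $a\in\R^\nu$ and $a_0\in\R$ such that, for all $|t|\le N$, the system
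\begin{equation}\label{eqn:mult}
f(a+t\mathbf e)-a_0\le u,\qquad f(a-t\mathbf e)-a_0\le-u
\end{equation}
holds strictly at $u=\alpha t$ and implies $|u-\alpha t|\le\epsilon$. If $\mK$ is semialgebraic, and $\alpha$ is rational or a fixed algebraic number, then $(a,a_0)$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
Both properties follow from
\begin{equation}\label{eqn:sandwich}
\alpha t-\epsilon<f(a+t\mathbf e)-a_0<\alpha t\qquad\forall\,|t|\le N.
\end{equation}
Let $\bar u$ be a point of differentiability with partial derivative $\alpha$. As $\lambda\to\infty$,
\[
f(\lambda\bar u+t\mathbf e)-\lambda f(\bar u)=\lambda\big(f(\bar u+t\mathbf e/\lambda)-f(\bar u)\big)\to\alpha t
\]
uniformly for $|t|\le N$. Thus $a=\lambda\bar u$ and $a_0=\lambda f(\bar u)+\epsilon/2$ satisfy \eqref{eqn:sandwich} for large $\lambda$. The solution set of \eqref{eqn:sandwich} is open, so it contains a rational point. In the semialgebraic case it is defined by a fixed formula with rational parameters, and Theorem~\ref{thm:cited}(c) applies. \qed
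\end{proof}

We now define a block $\mB_\ell$ with $\ell\ge1$ integer variables $x_1,\ldots,x_\ell$. For each $j\in[\ell]$ it has continuous variables $u_j$ and $u'_j$, each tied to $t=y$ by its own copy of \eqref{eqn:mult}. It minimizes $s$ subject to these systems and
\begin{equation}\label{eqn:block}
s\ge0,\qquad s\ge2\big(|u_j-u'_j-x_j-\gamma_j|-\delta\big)\quad\forall j\in[\ell].
\end{equation}
The data $a,a_0,\gamma_j,\delta$ occur only in right-hand sides.

\begin{proposition}\label{prop:tent}
Let $\beta_1,\ldots,\beta_\ell\in\Lambda-\Lambda$, and let $\gamma_1,\ldots,\gamma_\ell$, $\delta\ge0$ and $\epsilon>0$ be rational. For every $U$ there is a scenario $\omega$ of $\mB_\ell$ such that, for all $y\in\mY$,
\begin{equation}\label{eqn:tent}
2\max_j\big(\dz{\beta_jy-\gamma_j}-\delta-\epsilon\big)^+\le Q(y,\omega)\le2\max_j\big(\dz{\beta_jy-\gamma_j}-\delta\big)^+.
\end{equation}
In particular, $0\le Q(y,\omega)\le1$.
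\end{proposition}
\begin{proof}
Write $\beta_j=\alpha_j-\alpha'_j$, and apply Proposition~\ref{prop:mult} to both slopes with $N=U$ and accuracy $\epsilon/2$. Then $u_j-u'_j=\beta_jy$ is feasible, and every feasible value is within $\epsilon$ of it. Choose the variable bounds wide enough to contain the finitely many solutions needed for the upper estimate. \qed
\end{proof}

If $\mK$ has an interior point, these scenarios also meet the strict feasibility requirement of \cite{LM}. Indeed, \eqref{eqn:mult} holds strictly and does not involve $x$, and $s$ can be taken large.

\begin{proposition}\label{prop:dense}
Let $\mK$ be nonpolyhedral, $m\ge1$ and $0<\epsilon\le1/2$. There are $\beta_1,\ldots,\beta_m\in\Lambda-\Lambda$ and $U$ such that, for every $\gamma\in\R^m$, some $y\in\{0,\ldots,U\}$ satisfies $\dz{\beta_jy-\gamma_j}\le\epsilon$ for all $j\in[m]$.
\end{proposition}
\begin{proof}
Since $\Lambda$ is bounded and infinite, $\Lambda-\Lambda$ has arbitrarily small positive elements. Choose $0<\beta_m\le\epsilon$, $0<\beta_j\le\epsilon\beta_{j+1}$ for $j<m$, and $U=\lceil2/\beta_1\rceil$. Every closed interval of length $2/\beta_j$ contains a closed interval of length $2\epsilon/\beta_j$ on which the $j$th condition holds. Start with $[0,2/\beta_1]$ and use $2\epsilon/\beta_j\ge2/\beta_{j+1}$ to obtain nested intervals. The last one has length at least $2$, so it contains an integer. \qed
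\end{proof}

\subsection{The bound from scenario based cuts}
Call an instance a \emph{switching instance of order $m$} if $d=1$, $c=0$, $\Omega=[m]\times\{0,1\}$, $0\le Q\le1$, and for every $b\in\{0,1\}^m$ there is $y^b\in\mY$ with
\[
Q(y^b,(i,b_i))=0\qquad\forall i\in[m].
\]
We show that in such an instance every labeling leaves an integer point at which the envelopes have a small sum. The point is an integer centerpoint. Its existence is known \cite{BO}, and we include the short proof.

\begin{proposition}\label{prop:center}
Let $w$ be a random vector with finite support in $\Z^n$. The convex hull of the support contains an integer point $\bar w$ such that $\Pr[g(w)\ge g(\bar w)]\ge2^{-n}$ for every affine function $g$.
\end{proposition}
\begin{proof}
Consider the sets $\conv A$, where $A$ is a subset of the support with probability greater than $1-2^{-n}$. Any $2^n$ of them share a support point. By Theorem~\ref{thm:cited}(a), they all contain an integer point $\bar w$. If the inequality failed for $g$, the support points with $g<g(\bar w)$ would form such a set $A$, with $\bar w\notin\conv A$. \qed
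\end{proof}

The next lemma is a tail bound for a linear program with random data. It is related in spirit to the bound of Dyer, Frieze and McDiarmid \cite{DFM}.

\begin{lemma}\label{lem:subspace}
Let $V\subseteq\R^{[m]\times\{0,1\}}$ be a subspace of dimension at most $n$, let $t>0$, and let $b$ be uniform on $\{0,1\}^m$. With probability at most $81^n\exp(-t/3)$, there is a vector $v\in V$ such that
\begin{equation}\label{eqn:event}
v\le\mathbf 1,\qquad \mathbf 1^{\top}v\ge t,\qquad v_{i,b_i}\le0\quad\forall i\in[m].
\end{equation}
\end{lemma}
\begin{proof}
Let $C=\{v\in V\mid v\le\mathbf 1,\ \|v^+\|_1=t,\ \|v\|_1\le2t\}$. Take a maximal subset $C_0\subseteq C$ with pairwise $\ell_1$-distances greater than $t/20$. The balls in $V$ of radius $t/40$ around its points are disjoint and lie in a ball of radius $2t+t/40$. Hence $|C_0|\le81^n$.

Suppose $v$ satisfies \eqref{eqn:event}. Multiply it by $t/\|v^+\|_1\in(0,1]$. The result has a positive coordinate sum, so it lies in $C$. Its coordinates $(i,b_i)$ are still nonpositive. A point $u\in C_0$ within distance $t/20$ of it therefore satisfies
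\[
X_u:=\sum_{i=1}^m u^+_{i,b_i}\le t/20.
\]
For fixed $u\in C_0$, the terms of $X_u$ are independent and lie in $[0,1]$, and $\E X_u=t/2$. Since $10^{-\xi}\le1-0.9\xi$ on $[0,1]$, we have $\E\,10^{-X_u}\le\exp(-0.45t)$. Markov's inequality gives
\[
\Pr[X_u\le t/20]\le10^{t/20}\exp(-0.45t)\le\exp(-t/3).
\]
A union bound over $C_0$ completes the proof. \qed
\end{proof}

Define $\overline P(j)=\max\{p(I)\mid p\in\mP,\ |I|\le j\}$.

\begin{lemma}\label{lem:switch}
In a switching instance, $L(\phi)\le\overline P(16(k+2))$ for every labeling $\phi:\mY\to\Z^k$.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:center} to $w(y^b)\in\Z^{k+1}$ with $b$ uniform. This gives an integer point $\bar w\in H$. Let $t=\sum_\omega\widehat Q_\omega(\bar w)$. We claim that $t\le16(k+2)$, and may assume $t>0$.

By linear programming duality in \eqref{eqn:env}, there are affine functions $g_\omega$ with $g_\omega(\bar w)=\widehat Q_\omega(\bar w)$ and $g_\omega(w(y))\le Q(y,\omega)$ for all $y\in\mY$. The vectors $(g_\omega(w))_{\omega\in\Omega}$, $w\in\R^{k+1}$, span a subspace $V$ of dimension at most $k+2$. With probability at least $2^{-(k+1)}$ we have $\sum_\omega g_\omega(w(y^b))\ge t$. Whenever this happens, the vector $(g_\omega(w(y^b)))_\omega$ satisfies \eqref{eqn:event}. Lemma~\ref{lem:subspace} yields
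\[
2^{-(k+1)}\le81^{k+2}\exp(-t/3),
\]
so $t\le3(k+2)\ln162<16(k+2)$.

The vector $(\widehat Q_\omega(\bar w))_\omega$ lies in $[0,1]^\Omega$. By the claim, it is a convex combination of indicator vectors of sets of size at most $16(k+2)$. Evaluating \eqref{opt:master} at $\bar w$ proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thm:gap}
Let $\mK$ be a nonpolyhedral closed convex cone, let $S$ be even, and let $0<\epsilon<1$. There are $U$ and $S$ scenarios of $\mB_1$ such that, for $c=0$, every $\mP$ containing the uniform distribution, every $k$ and every labeling $\phi:\mY\to\Z^k$,
\[
\OPT\ge\frac{1-\epsilon}{2}\qquad\textrm{and}\qquad L(\phi)\le\overline P\big(16(k+2)\big).
\]
In particular, if $\mP$ consists of the uniform distribution alone, then
\[
\frac{L(\phi)}{\OPT}\le\frac{32(k+2)}{(1-\epsilon)S}.
\]
\end{theorem}
\begin{proof}
We may take $\epsilon$ rational. Apply Proposition~\ref{prop:dense} with $m=S/2$ and accuracy $\epsilon/8$. For $i\in[m]$ and $j\in\{0,1\}$, obtain scenario $(i,j)$ from Proposition~\ref{prop:tent} with slope $\beta_i$, shift $j/2$, $\delta=\epsilon/8$ and accuracy $\epsilon/8$. Taking $\gamma=b/2$ in Proposition~\ref{prop:dense} shows that this is a switching instance, so Lemma~\ref{lem:switch} applies. Since $\dz{u}+\dz{u-1/2}=1/2$, \eqref{eqn:tent} gives
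\begin{equation}\label{eqn:pair}
1-\epsilon\le Q(y,(i,0))+Q(y,(i,1))\le1\qquad\forall y\in\mY.
\end{equation}
Averaging over the scenarios gives the bound on $\OPT$. \qed
\end{proof}

\begin{remark}
The order $k/S$ is tight on these instances. By \eqref{eqn:pair}, retaining $\lfloor k/2\rfloor$ pairs gives $L(\phi)\ge(1-\epsilon)\lfloor k/2\rfloor/S$ for $k\le S$.

If $\mK$ is semialgebraic and $\epsilon$ is fixed, the slopes can be chosen in geometric progression, so $U=2^{O(S)}$. The binary expansion then has the fewest possible variables, up to a constant factor.

For the ambiguity set $\sum_\omega|p_\omega-1/S|\le d_{TV}$ we have $\overline P(j)\le j/S+d_{TV}/2$. With the radius $d_{TV}=0.1$ used in \cite{LM} and $k=o(S)$, the relative gap is therefore at least $90\%-o(1)$ as $S\to\infty$ and $\epsilon\to0$.
\end{remark}

\subsection{The error of an arbitrary convex master}
We now drop the requirement that cuts come from individual scenarios. A \emph{convex master with $k$ additional integer variables} is any convex set $M\subseteq\R^d\times\R^k\times\R$ such that
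\[
G_M(y):=\inf\{\eta\mid(y,z,\eta)\in M,\ z\in\Z^k\}\le G(y)\qquad\forall y\in\mY.
\]
Any number of continuous variables is allowed, since they can be projected out. Let
\[
\mathrm{err}(M)=\max_{y\in\mY}\big(G(y)-G_M(y)\big),\qquad\underline P(j)=\min_{|I|=j}\;\max_{p\in\mP}\;p(I).
\]
The midpoint lemma \cite{LVZ} averages two points whose integer parts agree modulo $2$. To obtain the exact error, we average $h$ points that agree modulo a large prime $h$. The following lemma combines the Sauer--Shelah induction with the Cauchy--Davenport theorem.

\begin{lemma}\label{lem:free}
Let $h>2^m$ be prime, $0\le k\le m$, and $A\subseteq\F_h^m$ with $|A|\ge h^{m-k}$. There is $J\subseteq[m]$ with $|J|\ge m-k$ such that every vector of $\F_h^J$ is the restriction to $J$ of a sum of exactly $h$ elements of $A$, with repetition allowed.
\end{lemma}
\begin{proof}
Call a set $J$ with this sum property \emph{free} for $A$. The empty set is free exactly when $A\ne\emptyset$. We show by induction on $m$ that, for every $A\subseteq\F_h^m$,
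\begin{equation}\label{eqn:sauer}
|A|\le\sum_{J\textrm{ free for }A}(h-1)^{|J|}.
\end{equation}
The case $m=0$ is clear. Let $A'$ and $A''$ be the sets of vectors in $\F_h^{m-1}$ with at least one and at least two extensions in $A$, respectively. Then $|A|\le|A'|+(h-1)|A''|$.

A set that is free for $A'$ is free for $A$. If $J$ is free for $A''$, then $J\cup\{m\}$ is free for $A$. To see this, first choose $h$ elements of $A''$ with the required sum on $J$. Each has two possible last coordinates, and a sum of $h$ two-element subsets of $\F_h$ is all of $\F_h$ by Theorem~\ref{thm:cited}(b). The induction hypothesis for $A'$ and $A''$ now gives \eqref{eqn:sauer}.

If every free set had fewer than $m-k$ elements, \eqref{eqn:sauer} would give $|A|\le2^mh^{m-k-1}<h^{m-k}$. \qed
\end{proof}

\begin{theorem}\label{thm:error}
Let $\ell,S\ge1$.
\begin{itemize}
\item[\emph{(a)}] Every instance with $S$ scenarios, $l_1=\ell$ and $0\le Q\le1$ has, for each $0\le k\le\ell S$, a convex master with $k$ additional integer variables and
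\[
\mathrm{err}(M)\le\underline P\big(S-\lfloor k/\ell\rfloor\big).
\]
\item[\emph{(b)}] Let $\mK$ be nonpolyhedral and $0<\epsilon<1$. There are $U$ and $S$ scenarios of $\mB_\ell$, with $0\le Q\le1$, such that for every $\mP$ and $0\le k\le\ell S$, every convex master with $k$ additional integer variables has
\[
\mathrm{err}(M)\ge\underline P\big(S-\lfloor k/\ell\rfloor\big)-\epsilon.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $I$ attain the minimum defining $\underline P(S-\lfloor k/\ell\rfloor)$. Include the variables and constraints of the scenarios outside $I$, together with $\eta\ge\max_{p\in\mP}\sum_{\omega\notin I}p_\omega q^{\top}x^\omega$. This uses at most $k$ integer variables. It underestimates $G$ by at most $\max_{p\in\mP}p(I)$.

(b) Take $\epsilon$ rational. Let $m=\ell S$ and $\epsilon'=\epsilon/14$, and choose a prime $h>\max\{2^m,2/\epsilon\}$. Proposition~\ref{prop:dense} with accuracy $\epsilon'/h$ gives slopes $\beta_1,\ldots,\beta_m$ and a range $U'$. Put $U=hU'$. Divide the slopes into $S$ groups of size $\ell$. Each group defines a scenario through Proposition~\ref{prop:tent}, with zero shifts, $\delta=\epsilon'$ and accuracy $\epsilon'$.

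For $\sigma\in\{0,\ldots,h-1\}^m$, apply Proposition~\ref{prop:dense} to $\gamma=\sigma/h$ and multiply the resulting integer by $h$. This gives $y^\sigma\in\mY\cap h\Z$ and $n^\sigma\in\Z^m$ with
\[
|\beta_jy^\sigma-n^\sigma_j|\le\epsilon',\qquad n^\sigma_j\equiv\sigma_j\pmod h\qquad\forall j\in[m].
\]
By \eqref{eqn:tent}, $G(y^\sigma)=0$. Hence $M$ contains a point $(y^\sigma,z^\sigma,\eta^\sigma)$ with $z^\sigma\in\Z^k$ and $\eta^\sigma\le\epsilon'$.

The residue of $z^\sigma$ modulo $h$ is constant on a set $A$ of at least $h^{m-k}$ vectors $\sigma$. Let $J$ be given by Lemma~\ref{lem:free}. Choose $h$ elements of $A$ whose sum is $(h-1)/2$ modulo $h$ in every coordinate of $J$. Let $(\bar y,\bar z,\bar\eta)\in M$ be the average of the corresponding points. Then $\bar y\in\mY$ and $\bar z\in\Z^k$, so $G_M(\bar y)\le\epsilon'$. On the other hand,
\[
\dz{\beta_j\bar y}\ge\frac12-\frac1{2h}-\epsilon'\qquad\forall j\in J.
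\]
At most $\lfloor k/\ell\rfloor$ groups are disjoint from $J$. Each remaining scenario has $Q(\bar y,\omega)\ge1-1/h-6\epsilon'$ by \eqref{eqn:tent}. Therefore
\[
G(\bar y)-G_M(\bar y)\ge\underline P\big(S-\lfloor k/\ell\rfloor\big)-1/h-7\epsilon',
\]
and $1/h+7\epsilon'\le\epsilon$. \qed
\end{proof}

\begin{remark}
If $\mP$ contains the uniform distribution and $\epsilon<1/S$, a master with zero error needs all $\ell S$ integer variables of the extensive form. If $\mP$ is the whole simplex, removing just one of them forces an error of at least $1-\epsilon$.

Replacing $u_j-u'_j$ by $\beta_jy$ in \eqref{eqn:block} shows that Theorems~\ref{thm:gap} and~\ref{thm:error} also hold for mixed-integer linear recourse with a scenario-dependent technology matrix.
\end{remark}

\subsection{Running time}
The strong exponential time hypothesis (SETH) \cite{IP} states that there is no $\epsilon>0$ such that, for every fixed clause width, satisfiability on $N$ variables can be decided in time $O(2^{(1-\epsilon)N})$. Our reduction uses the classical encoding of assignments by residues \cite{SM}.

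\begin{theorem}\label{thm:seth}
Let $\mK$ be nonpolyhedral and semialgebraic. For each $S$, fix an ambiguity set containing the uniform distribution. Deciding whether $\OPT=0$ is NP-hard for the block $\mB_1$, which has $d=l_1=1$. Under SETH, for no $\epsilon>0$ can this be decided in time $U^{1-\epsilon}$ times a polynomial in the encoding length of the scenarios.
\end{theorem}
\begin{proof}
Take a formula of fixed clause width on $N$ variables, with $N$ large. Divide the variables into $\lceil N/g\rceil$ groups of size at most $g=\lceil2\log_2N\rceil$. By the prime number theorem, the groups can be given distinct primes between $2^g$ and $2^{g+1}$. Read the assignment of a group from the lowest bits of the residue of $y$ modulo its prime. Let
\[
U=2^n-1,\qquad n=(g+1)\lceil N/g\rceil=N+o(N).
\]
By the Chinese remainder theorem, every assignment is encoded by some $y\in\mY$.

The truth of a clause depends only on $y$ modulo the product $D$ of the primes of its groups. We have $N^2\le D\le N^{O(1)}$. Since $\Lambda$ contains an interval, $1/D$ is a difference of two rational elements of $\Lambda$, one of them fixed. For each residue $j$ modulo $D$ that falsifies the clause, use Proposition~\ref{prop:tent} to create a scenario with
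\[
\beta=\frac1D,\qquad\gamma=\frac jD+\frac12,\qquad\delta=\frac12-\frac1D
\]
and accuracy $1/(2D)$. Here $\dz{\beta y-\gamma}=1/2-\dz{(y-j)/D}$. By \eqref{eqn:tent}, the recourse is positive if $y\equiv j\pmod D$ and is zero otherwise.

There are polynomially many scenarios, and they are computable in polynomial time by Proposition~\ref{prop:mult}. The formula is satisfiable if and only if $\OPT=0$. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\epsilon)N+o(N)}$ for every fixed width. \qed
\end{proof}

Writing $y$ with $n$ bits turns these instances into programs of the form treated in \cite{LM}. The convergence proof there allows $2^n$ first-stage points to be evaluated. Under SETH, no method reduces the total work to $2^{(1-\epsilon)n}$ times a polynomial.

\section{Generalization to All Closed Convex Cones}
\label{sec:general}
A polyhedral cone offers only finitely many slopes. We first show that a single irrational slope can take the place of infinitely many.

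\begin{proposition}\label{prop:irr}
Let $\mK$ be polyhedral but not rational. There is a $\mK$-block that has, for every $m$, a switching instance of order $m$ with $Q\in\{0,1\}$ and
\begin{equation}\label{eqn:excl}
Q(y,(i,0))+Q(y,(i,1))\ge1\qquad\forall y\in\mY,\ i\in[m].
\end{equation}
If $\mK$ is semialgebraic, the instance is computable in time polynomial in $m$.
\end{proposition}
\begin{proof}
Let $\alpha\in\Lambda$ be irrational. If $\alpha$ is algebraic of degree $g$, let $\theta$ be a positive integer multiple of $\alpha$ that is an algebraic integer. Otherwise let $\theta=\alpha$ and $g=2$. For an integer $R\ge1$, define
\[
\Gamma(R)=\Big\{\sum_{j=0}^{g-1}x_j\theta^j\;\Big|\;x\in\Z^g,\ |x_1|,\ldots,|x_{g-1}|\le R\Big\}.
\]
This set is discrete, symmetric and invariant under integer translations. The multiples of $\theta$ are dense modulo $1$. We can therefore choose, successively, rationals $\delta_0,\ldots,\delta_m>0$ and integers $R_1,\ldots,R_m,U$ such that, for $i\in[m]$:
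\begin{itemize}
\item[(i)] every real number is within $\delta_{i-1}/2$ of $\Gamma(R_i)$;
\item[(ii)] distinct points of $\Gamma(R_i)$ are at least $10\delta_i$ apart, and $\delta_i\le\delta_{i-1}/2$;
\item[(iii)] every real number is within $\delta_m$ of $\theta\mY+\Z$.
\end{itemize}

Scenario $(i,j)$ has integer variables $x_0,\ldots,x_{g-1}$, with $|x_1|,\ldots,|x_{g-1}|\le R_i$. It evaluates
\[
x_0+\theta\big(y+x_1+\theta(x_2+\cdots)\big)
\]
using $g-1$ copies of \eqref{eqn:mult}, and stores the result in a variable $u$. The arguments of the multiplications are bounded. By Proposition~\ref{prop:mult}, we can make the exact value feasible and keep the total error at most $\delta_i$. The scenario minimizes $v\in\{0,1\}$ subject to $|u-5j\delta_i|\le\delta_i+v$. The value $v=1$ is always feasible for a suitable $x_0$. The recourse is $0$ if $\theta y$ is within $\delta_i$ of $\Gamma(R_i)+5j\delta_i$, and it is $1$ if this distance exceeds $2\delta_i$.

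If \eqref{eqn:excl} failed, two points of $\Gamma(R_i)$ would differ by a number in $[\delta_i,9\delta_i]$, contrary to (ii). Now let $b\in\{0,1\}^m$ and $\tau_0=0$. By (i), choose $\tau_i\in\Gamma(R_i)+5b_i\delta_i$ within $\delta_{i-1}/2$ of $\tau_{i-1}$. The intervals $[\tau_i-\delta_i,\tau_i+\delta_i]$ are nested. By (iii), the last one contains $\theta y^b$ modulo $1$ for some $y^b\in\mY$. This proves the switching property.

It remains to bound the data when $\theta$ is an algebraic integer. We use the standard norm and transference arguments \cite{Cas}, with constants depending only on $\theta$.

\emph{Separation.} A nonzero $\xi\in\Gamma(2R)$ with $|\xi|\le1$ has coordinates, and hence conjugates, of size $O(R)$. The product of its $g$ conjugates is a nonzero integer. Thus distinct points of $\Gamma(R)$ are at least $c_1R^{1-g}$ apart, for a rational constant $c_1>0$.

\emph{Density.} The pigeonhole principle gives a nonzero $\xi\in\Gamma(R)$ with $|\xi|\le R^{1-g}$. The coordinate vectors of $\xi,\theta\xi,\ldots,\theta^{g-1}\xi$ are integral, linearly independent and of size $O(R)$. For $s\in[0,1]$, expand $(s,0,\ldots,0)$ in this basis and round the coefficients down. The result is an integer vector $x$ of size $O(R)$ with
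\[
\Big|\sum_jx_j\theta^j-s\Big|\le\sum_j|\theta^j\xi|=O(R^{1-g}).
\]
After rescaling $R$, every real number is within $c_2R^{1-g}$ of $\Gamma(R)$, for a constant $c_2$ and all $R\ge1$.

Fix an integer $R\ge\max\{2,20c_2/c_1\}$. Then $R_i=R^i$ and $\delta_i=c_1R^{i(1-g)}/10$ satisfy (i) and (ii). For (iii), the pigeonhole principle gives $1\le n\le\lceil1/\delta_m\rceil$ with $\dz{n\theta}\le\delta_m$, and separation gives $\dz{n\theta}\ge c_1n^{1-g}$. The points $jn\theta$ with $0\le j\le n^{g-1}/c_1$ are thus $\delta_m$-dense modulo $1$. Any integer $U\ge\lceil1/\delta_m\rceil^g/c_1$ suffices. All these numbers have $O(m)$ bits, and Proposition~\ref{prop:mult} supplies the right-hand sides in polynomial time. \qed
\end{proof}

For rational cones the recourse function is convex on residue classes. For pure integer recourse this follows directly from \cite{ER}. The proof below adds a reduction that handles continuous variables and arbitrary rational right-hand sides.

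\begin{proposition}\label{prop:rat}
Let $\mK$ be rational polyhedral. For every $\mK$-block there are an integer $D\ge1$ and vectors $a_1,\ldots,a_n\in\mathbb Q^d$ with the following property. For every scenario $\omega$ and every $\rho\in\{0,\ldots,D-1\}^d$, one can compute in polynomial time rationals $\zeta_1,\ldots,\zeta_n$ such that
\begin{equation}\label{eqn:coset}
Q(\rho+Dv,\omega)=\max_{j\in[n]}\,(a_j^{\top}v+\zeta_j)\qquad\forall v\in\Z^d\textrm{ with }\rho+Dv\in\mY.
\end{equation}
\end{proposition}
\begin{proof}
Eliminate the continuous variables from the epigraph of \eqref{opt:sub} by the Fourier--Motzkin method. After scaling the objective by a fixed positive integer,
\[
Q(y,\omega)=\min_{x\in\Z^{l_1}}\Big\{\max_{i\in[N]}\big(A_i(x,y)+\kappa_i\big)\;\Big|\;A'(x,y)\ge\kappa'\Big\}.
\]
The linear maps $A_i,A'$ are integral and depend only on the block. We may round $\kappa'$ up.

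Choose rationals $0\le\gamma_0<\cdots<\gamma_{N-1}<1$ that include the fractional parts of all $\kappa_i$. Define an increasing function $\psi:\Z\to\R$ by $\psi(Ns+j)=s+\gamma_j$ for $s\in\Z$ and $0\le j<N$. Then $\psi(t+Ns)=\psi(t)+s$, and $\kappa_i=\psi(t_i)$ for some $t_i\in\Z$. Hence $Q(y,\omega)=\psi(\tau(y))$, where
\[
\tau(y)=\min\big\{t\;\big|\;t\ge NA_i(x,y)+t_i\ \forall i,\ A'(x,y)\ge\kappa',\ (x,t)\in\Z^{l_1+1}\big\}.
\]
This integer program has a fixed matrix and an integral right-hand side $b_0+T'y$, with $T'$ fixed. Let $D_0,B,C$ be given by Theorem~\ref{thm:cited}(d). If $D$ is a multiple of $D_0$, then the vector $\bar b$ in that theorem is the same for all $y=\rho+Dv$. Linear programming duality gives
\[
\tau(y)=\max_\mu\;-\mu^{\top}\big(\bar b+Cb_0+CT'y\big),
\]
where $\mu$ ranges over the vertices of the fixed rational polyhedron $\{\mu\ge0\mid B^{\top}\mu=-(0,\ldots,0,1)^{\top}\}$. Choose $D$ so that all entries of $D\mu^{\top}CT'$ lie in $N\Z$ for each vertex. Then $\tau(\rho+Dv)=\max_j(Na_j^{\top}v+s_j)$, with fixed integral $a_j$ and rational $s_j$. Since $\tau$ is integer-valued, we may replace $s_j$ by $\lceil s_j\rceil$. Applying $\psi$ gives \eqref{eqn:coset} with $\zeta_j=\psi(\lceil s_j\rceil)$. \qed
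\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\mK$ be a closed convex cone.
\begin{itemize}
\item[\emph{(a)}] Suppose $\mK$ is rational polyhedral. For every $\mK$-block there is a constant $k$ such that every instance has a labeling $\phi:\mY\to\Z^k$ with $L(\phi)=\OPT$. If $\mP$ is given by rational linear inequalities, possibly with auxiliary variables, then \eqref{opt:DR} is solvable in polynomial time for that block.
\item[\emph{(b)}] Suppose $\mK$ is not rational polyhedral. There is a $\mK$-block with $d=1$ that has, for every even $S$, an instance with $S$ equally likely scenarios, $\OPT>0$, and
\[
L(\phi)\le\frac{33(k+2)}{S}\,\OPT\qquad\textrm{for all }k\textrm{ and all }\phi:\mY\to\Z^k.
\]
If $\mK$ is also semialgebraic, then \eqref{opt:DR} with equally likely scenarios is NP-hard for some $\mK$-block with $d=1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Label $y=\rho+Dv$ by $v$ and the binary digits of $\rho$, so that $k=d(1+\lceil\log_2D\rceil)$. Consider an integer point $(y,z)\in H$. Its digit part is a vertex of the unit cube, so every representation in \eqref{eqn:env} uses a single residue $\rho$. Therefore $(y,z)=w(y)$, and the convexity of \eqref{eqn:coset} gives $\widehat Q_\omega(y,z)=Q(y,\omega)$. Thus $L(\phi)=\OPT$.

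For the algorithm, enumerate $\rho$, impose $\eta_\omega\ge a_j^{\top}v+\zeta_j$ with the constants $\zeta_j$ of each scenario, and dualize $\max_{p\in\mP}p^{\top}\eta$. This gives $D^d$ mixed-integer linear programs with $d$ integer variables each. Theorem~\ref{thm:cited}(e) applies.

(b) For nonpolyhedral $\mK$, use Theorem~\ref{thm:gap} with $\epsilon=1/33$, and Theorem~\ref{thm:seth}. For polyhedral $\mK$, the instance of Proposition~\ref{prop:irr} has $\OPT\ge1/2$, and Lemma~\ref{lem:switch} gives the bound on $L(\phi)$.

For NP-hardness in the polyhedral case, combine three copies of that block and minimize $(v_1+v_2+v_3-2)^+$. Given a 3-SAT formula on $m$ variables, create one scenario for each clause. A literal requiring variable $i$ to equal $j$ uses the data of $(i,j)$. The recourse of a clause vanishes exactly when the recourse of one of its literals does. A satisfying assignment $b$ gives $G(y^b)=0$. Conversely, if $G(y)=0$, then by \eqref{eqn:excl} the literals with zero recourse are consistent, and they satisfy every clause. \qed
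\end{proof}

\section{An Illustrative Numerical Example}
\label{sec:example}
One three-dimensional second-order cone per scenario already suffices to make every integer variable necessary. Let $U=2^S$, $a=2^{3S+1}$ and $N_j=2^{j+1}a$. Scenario $j\in[S]$ has probability proportional to $4^j$ and, with sufficiently wide variable bounds,
\begin{equation}
\begin{aligned}
Q(y,j)=\;&\min\;x+2s\\
&\textrm{ s.t. }\big\|\big(2y+2a,\;t-N_j\big)\big\|_2\le t+N_j,\\
&\qquad t=x+s+a^2/N_j,\quad s\ge0,\quad x\in\Z.
\end{aligned}
\end{equation}
The cone constraint is equivalent to $x+s\ge u_j:=y/2^j+y^2/N_j$. Hence $Q(y,j)=u_j+\dz{u_j}$. For $S=2$ the probabilities are $(1/5,4/5)$, and the values are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
\hline
$y$&0&1&2&3&4\\
\hline
$Q(y,1)$&0&1&1.0156&2&2.0625\\
$Q(y,2)$&0&0.5020&1&1&1.0313\\
$G(y)$&0&0.6016&1.0031&1.2&1.2375\\
\hline
\end{tabular}
\end{center}
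These values of $G$ form a strictly concave sequence. For general $S$, we use the classical sawtooth expansion of a parabola (see \cite{Yar}):
\[
\sum_{j=1}^S4^j\dz{y/2^j}=2y(2^S-y)\qquad\forall y\in\mY.
\]
It follows by induction for $y\le2^{S-1}$, and then by symmetry. The function $u+\dz{u}$ is nondecreasing and $2$-Lipschitz. The terms $y^2/N_j$ therefore increase $\sum_j4^jQ(y,j)$ by an amount between $0$ and $\sum_j2^jU^2/a\le1$. The second differences of this sum are at most $-2$, so $G$ is strictly concave on $\mY$.

Suppose a convex master has $k<S$ additional integer variables. For each $y\in\mY$, choose a point $(y,z,\eta)$ of the master with $z$ integral and $\eta\le G(y)+\epsilon$. There are $2^S+1$ such points and at most $2^S$ parity classes of $(y,z)$, so two of them lie in the same class. For small $\epsilon$, their midpoint shows that the error is positive. Thus an exact master needs $S$ additional integer variables, the same number as the extensive form.

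\section{Concluding Remarks}
\label{sec:concl}
With a binary first stage, the algorithm of Luo and Mehrotra treats linear and conic recourse alike. With a general-integer first stage, the two behave differently. For rational polyhedral cones, the number of additional integer variables depends only on the block. For every other closed convex cone, it can grow linearly with the number of scenarios.

The three lower bounds have different scopes. Theorem~\ref{thm:gap} concerns the optimal value of the master, and it does not cover cuts that couple scenarios, such as those of \cite{LR}. Theorem~\ref{thm:error} covers every convex master, but measures its accuracy over all of $\mY$. Theorem~\ref{thm:seth} covers every algorithm under a complexity assumption. None of them excludes good performance when $U$ is small. We have not optimized the constant in Theorem~\ref{thm:gap}, and its best value remains open.

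\appendix
\section{Results Used from the Literature}
\label{app}
\begin{theorem}\label{thm:cited}
The following statements hold.
\begin{itemize}
\item[\emph{(a)}] \emph{(Doignon \cite{Doi}.)} A finite family of convex sets in $\R^n$ has a common integer point if every subfamily of at most $2^n$ sets has one.
\item[\emph{(b)}] \emph{(Cauchy--Davenport; see \cite{TV}.)} If $h$ is prime and $A,B\subseteq\F_h$ are nonempty, then $|A+B|\ge\min\{h,|A|+|B|-1\}$.
\item[\emph{(c)}] \emph{(Cylindrical algebraic decomposition; see \cite{BPR}.)} Fix a first-order formula over the ordered field of reals, with rational coefficients and with parameters. Given rational parameter values for which it defines a nonempty open set, a rational point of that set can be computed in polynomial time.
\item[\emph{(d)}] \emph{(Eisenbrand and Rothvoss \cite[Theorem~1 and Remark~1]{ER}.)} For every integer matrix $A$ there are an integer $D_0\ge1$ and integer matrices $B,C$ such that, for every integer vector $b$,
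\[
\conv\{x\in\Z^n\mid Ax\le b\}=\{x\in\R^n\mid Bx\le\bar b+Cb\},
\]
where the integer vector $\bar b$ depends only on $A$ and on $b$ modulo $D_0$.
\item[\emph{(e)}] \emph{(Lenstra \cite{Len}.)} Mixed-integer linear programs with rational data and a fixed number of integer variables are solvable in polynomial time.
\end{itemize}
\end{theorem}

\end{document}
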